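# Limits on Computing Posterior Probabilities of Conditional Independence in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far exact averaging over Bayesian network structures can be extended beyond modular features. Tian and He (2009) computed the posterior of any modular feature on $n$ variables in $O(3^n)$ time, with a base that does not depend on the indegree bound $k$. Single-exponential algorithms have since been found for ancestor relations as well. We prove that, under the Exponential Time Hypothesis, this cannot be achieved for even one statement "$x$ and $y$ are d-separated by $Z$". Its posterior requires $k^{\Omega(n)}$ time for every large fixed $k$, and $n^{\Omega(n)}$ time when $k$ is part of the input. The bounds hold for binary data, the BDeu score and the uniform structure prior. We also give an algorithm with $O^*((2w+1)^w3^n)$ operations, where $w=\min(|Z|,n-|Z|)$. The complexity is therefore $n^{\Theta(n)}$, and it stops being single-exponential when $w$ passes the order $n/\log n$.

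## 1 Introduction

The structure of a Bayesian network represents conditional independence statements, which are read off the graph by d-separation. These statements are exactly what Markov equivalent structures have in common. It is thus natural to ask for the posterior probability, given data, that two variables $x$ and $y$ are d-separated by a set $Z$. Such probabilities are used in causal discovery, where they have been obtained by summing over structures on a few variables at a time [Claassen and Heskes, 2012].

For *modular* features, which constrain each parent set separately, enumeration can be avoided. Koivisto and Sood (2004) gave an $O(n2^n)$ algorithm for a special class of priors. Tian and He (2009) handled all structure modular priors, including the uniform one, in $O(3^n+kn2^n)$ time for maximum indegree $k$. Koivisto and Röyskö (2020) lowered the base to $2.985$.

The restriction to modular features is a recognized limitation [He *et al.*, 2016], and it has been partly lifted. Parviainen and Koivisto (2011) treated ancestor relations under order modular priors. Chen *et al.* (2015) did so under structure modular priors in $O^*(5^n)$ time, and Pensar *et al.* (2020) in $O^*(3^n)$ time, where $O^*$ hides factors polynomial in $n$. Other features can be estimated in single-exponential time from exact posterior samples [Talvitie *et al.*, 2019, Harviainen and Koivisto, 2024]. One might expect an exact single-exponential algorithm for d-separation too.

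We show that none exists unless the Exponential Time Hypothesis (ETH) fails. The base of the running time must grow at least as a power of $k$, and $n^{\Omega(n)}$ time is needed when $k$ is not fixed. This holds for the very prior and score used in the experiments of Tian and He. We match the second bound with an algorithm, and we determine how the complexity depends on $|Z|$. We know of no earlier superexponential lower bound for this problem, and of no earlier exact algorithm for general $Z$ that improves on enumeration.

The hardness has two sources. A structure orders the nodes in $Z$, and it divides the other nodes into connected components. Dynamic programming over subsets can handle either aspect alone. We make each aspect carry $\Omega(\log n)$ bits per node, and we let the parent sets compare the two.

Several ingredients come from earlier work. Our algorithm builds on the inclusion-exclusion over sinks and the decomposition by ancestors in [Tian and He, 2009]. Packing many Boolean variables into one node, and guessing multiplicities to obtain a bijection, follow Cygan *et al.* (2017). The link between connectivity and colorings goes back to Fortuin and Kasteleyn (1972), and Groenland *et al.* (2022) used it for lower bounds in terms of cutwidth. Forcing parent sets through a constructed data set goes back to Chickering (1996).

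Section 2 fixes notation. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 draws two consequences, and Section 6 lists what remains open.

## 2 Bayesian Averaging and d-Separation

Let $V$ be a set of $n$ variables and $D$ a complete data set. Write $[q]=\{1,\dots,q\}$. With a structure modular prior and a decomposable likelihood, a directed acyclic graph (DAG) $G$ with parent sets $Pa_i$ satisfies

$$P(G,D)=\prod_{i\in V}B_i(Pa_i)$$

for nonnegative functions $B_i$. When parent sets are chosen for some of the nodes, the *weight* of the choice is the product of the corresponding factors. Put

$$A_i(S)=\sum_{Pa_i\subseteq S-\{i\}}B_i(Pa_i).$$

Let $RR(S)$ be the sum of $\prod_{i\in S}B_i(Pa_i)$ over the DAGs on $V$ in which all nodes outside $S$ are roots.

**Fact 1** [Tian and He, 2009, Section 3]. *Given the $B_i$, all values $A_i(S)$ and $RR(S)$, including $P(D)=RR(V)$, can be computed with $O(3^n)$ arithmetic operations.*

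No indegree bound is needed here, since the $A_i$ cost $O(n^22^n)$ operations in any case. Setting entries of the $B_i$ to zero gives the total weight of the DAGs with any modular feature.

Fix distinct $x,y\in V$ and $Z\subseteq V-\{x,y\}$, and put $Y=Z\cup\{x,y\}$. Let $f(G)=1$ if $Z$ d-separates $x$ and $y$ in $G$, and $f(G)=0$ otherwise. We want $P(f|D)=P(f,D)/P(D)$.

The *pieces* of a directed graph are its connected components, ignoring directions, after all edges directed out of nodes of $Z$ have been deleted.

**Fact 2** [Darwiche, 2009, Theorem 4.1]. *Let $W$ consist of $Y$ and its ancestors in $G$. Then $f(G)=1$ if and only if $x$ and $y$ lie in different pieces of the subgraph induced by $W$.*

Our lower bounds concern the *standard setting*. In it the variables are binary, the prior is uniform on the DAGs of indegree at most $k$, and the local score is BDeu with equivalent sample size one:

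$$score_i(Pa_i)=\frac{\psi(Pa_i\cup\{i\})}{\psi(Pa_i)},\qquad \psi(S)=\prod_{s\in\{0,1\}^S}\frac{\Gamma(2^{-|S|}+M_s)}{\Gamma(2^{-|S|})}. \tag{1}$$

Here $M_s$ is the number of records showing the pattern $s$ on $S$.

**Fact 3** [Impagliazzo *et al.*, 2001]. *Under ETH there is $c_0>0$ such that satisfiability of 3-CNF formulas with at most $N$ variables and at most $N$ clauses cannot be decided in $O(2^{c_0N})$ time.*

## 3 Computing Posteriors of Independence Statements

For $W\supseteq Y$, let $L(W)$ be the total weight of the DAGs on $W$ in which every node outside $Y$ has a child and $x,y$ lie in different pieces. The first condition says that every node outside $Y$ is an ancestor of $Y$. Grouping the DAGs on $V$ by the set $W$ of Fact 2 gives

$$P(f,D)=\sum_{Y\subseteq W\subseteq V}L(W)\,RR(V-W). \tag{2}$$

We compute $L$ in two ways. Let $z=|Z|$.

### 3.1 Computing $L$ by ordering $Z$

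The pieces cannot be summed independently, because a directed cycle may pass through several of them. Ordering $Z$ removes this dependence.

Let $\tau=(Z_1,\dots,Z_r)$ be an ordered partition of $Z$ into nonempty blocks, and put $Z_{\le i}=Z_1\cup\dots\cup Z_i$. There are at most $z^z$ such partitions, with $0^0=1$. An *assignment on* $C\subseteq V$ chooses $Pa_j\subseteq(C\cup Z)-\{j\}$ for each $j\in C$. Its pieces are taken within $C$. We call it *$\tau$-consistent* if

- it has no directed cycle avoiding $Z$, and
- every directed path of positive length, open or closed, from $Z_a$ to $Z_b$ with interior outside $Z$ has $a<b$.

Let $h_\tau(C)$ be the total weight of the $\tau$-consistent assignments on $C$ in which every node of $C-Y$ has a child. For $C\ni x$, let $c_\tau(C)$ be the weight of those among them that have a single piece.

**Proposition 1** *We have*

$$L(W)=\sum_{\tau}(-1)^{z-r}\sum_{x\in C\subseteq W-\{y\}}c_\tau(C)\,h_\tau(W-C), \tag{3}$$

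*and all $L(W)$ can be computed with $O^*(z^z3^n)$ operations.*

*Proof:* Fix an assignment on $W$. We claim that the sum of $(-1)^{z-r}$ over the $\tau$ consistent with it is $1$ if it is acyclic and $0$ otherwise. If it has a cycle, no $\tau$ is consistent. If not, ancestry partially orders $Z$, and the consistent $\tau$ are those that put strictly larger elements in later blocks. The last block may be any nonempty set $T$ of maximal elements, and the signs $(-1)^{|T|-1}$ of these sets sum to $1$. Since $z-r=\sum_i(|Z_i|-1)$, the claim follows by induction on the size of the partial order.

For each cycle or path that violates consistency, the heads of all its edges lie in one piece. So an assignment is $\tau$-consistent exactly when its restriction to each piece is. Also, the children of a node outside $Z$ lie in its own piece. Splitting off the piece of $x$ now gives Eq. (3). It also gives, for $C\ni x$,

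$$h_\tau(C)=\sum_{x\in C'\subseteq C}c_\tau(C')\,h_\tau(C-C'). \tag{4}$$

As $h_\tau(\emptyset)=1$, this determines $c_\tau$ from $h_\tau$.

To compute $h_\tau$, take $S\subseteq V$ and $0\le i\le r$. Consider the assignments on $S$ that use only parents in $(S-Z)\cup Z_{\le i}$. Each defines an auxiliary graph on $S$ and new nodes $o_1,\dots,o_i$, with the edges

- $u\to j$ for $u\in Pa_j-Z$;
- $o_a\to j$ if $Pa_j$ meets $Z_a$;
- $j\to o_a$ for $j\in S\cap Z_a$ and $a\le i$;
- $o_a\to o_{a+1}$ for $a<i$.

Let $H(S,i)$ be the total weight of the assignments whose auxiliary graph is acyclic. An auxiliary cycle without new nodes avoids $Z$. Any other auxiliary cycle contains a segment through $S$ from some $o_a$ to some $o_b$ with $b\le a$. Such a segment always closes to a cycle, and it corresponds to a path from $Z_a$ to $Z_b$ with interior outside $Z$. Hence $H(S,r)$ is the weight of all $\tau$-consistent assignments on $S$.

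Only $o_i$ and the nodes of $S-Z_{\le i}$ can be sinks of the auxiliary graph. We have $H(\emptyset,0)=1$, and in all other cases inclusion-exclusion over sinks gives

$$H(S,i)=\sum_{(T,e)\ne(\emptyset,0)}(-1)^{|T|+e+1}H(S-T,i-e)\prod_{j\in T}A_j\big((S-T-Z)\cup Z_{\le i-e}\big). \tag{5}$$

Here $T\subseteq S-Z_{\le i}$ and $0\le e\le\min(1,i)$, where $e=1$ requires $o_i$ to be a sink. Childless nodes outside $Y$ do not affect consistency, so a second inclusion-exclusion gives

$$h_\tau(C)=\sum_{T\subseteq C-Y}(-1)^{|T|}H(C-T,r)\prod_{j\in T}A_j\big((C-T)\cup Z\big). \tag{6}$$

For one $\tau$, Eqs. (3)–(6) have $O^*(3^n)$ terms in total. □

### 3.2 Computing $L$ by partitioning $V-Z$

Let $\pi$ be a partition, with $|\pi|$ blocks, of a set containing $x$ and $y$. Put $\mathrm{sep}(\pi)=1$ if $x,y$ lie in different blocks, and $0$ otherwise. For an integer $\lambda\ge2$, a *coloring of $\pi$* is a map to $[\lambda]$ that is constant on blocks and sends $x$ to $1$ and $y$ to $2$. The number of colorings is

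$$\mathrm{sep}(\pi)\,\lambda^{|\pi|-2}. \tag{7}$$

**Proposition 2** *All $L(W)$ can be computed with $O^*((2(n-z)+1)^{n-z}3^n)$ operations.*

*Proof:* Group the colorings of $\pi$ by their partition $\rho$ into color classes. Each coarsening $\rho$ of $\pi$ that separates $x$ and $y$ arises from $(\lambda-2)(\lambda-3)\cdots(\lambda-|\rho|+1)$ colorings. This gives an identity of polynomials in $\lambda$, which at $\lambda=1$ reads

$$\mathrm{sep}(\pi)=\sum_{\substack{\rho\text{ coarsens }\pi\\ \mathrm{sep}(\rho)=1}}(-1)^{|\rho|}(|\rho|-2)!.$$

Apply it to the partition $\pi$ of $W-Z$ induced by the pieces of a DAG on $W$. Then $\rho$ coarsens $\pi$ exactly when each set $(Pa_j\cup\{j\})-Z$ lies within a block of $\rho$. Let $J(W,T,\rho)$ be the weight of the DAGs on $W$ that have this property and in which no parent set meets $T$. By inclusion-exclusion,

$$L(W)=\sum_{T\subseteq W-Y}\ \sum_{\rho:\ \mathrm{sep}(\rho)=1}(-1)^{|T|+|\rho|}(|\rho|-2)!\,J(W,T,\rho).$$

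Both conditions defining $J$ are modular, so Fact 1 computes it. A triple $(W,T,\rho)$ is specified by at most $2(n-z)+1$ options for each node outside $Z$: the node is outside $W$, or it has a block number and is in or out of $T$. □

Taking the cheaper method and applying Eq. (2) gives the upper bound.

**Theorem 1** *Let $w=\min(|Z|,n-|Z|)$. Given the $B_i$, for any structure modular prior and any indegree, $P(f|D)$ can be computed with $O^*((2w+1)^w3^n)$ arithmetic operations. This is at most $n^{n/2}2^{O(n)}$.*

## 4 A Lower Bound for a Single Independence Statement

We first work with a counting problem. A *list system* has a node set $U$, a statement $(x,y,Z)$, and for each $j\in U$ a list of allowed parent sets in $U-\{j\}$. We require that nodes outside $Z$ have the list $\{\emptyset\}$. A DAG is *admissible* if all its parent sets are listed. Let $\#_{all}$ count the admissible DAGs, and let $\#_{sep}$ count those with $f=1$.

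In an admissible DAG, a node outside the set $W$ of Fact 2 is isolated. So $f=1$ exactly when $x$ and $y$ lie in different pieces. Two nodes outside $Z$ share a piece exactly when they are linked by a sequence of nodes outside $Z$ in which consecutive nodes have a common child.

### 4.1 Encoding a formula

Let $\varphi$ have at most $N$ variables and at most $N$ clauses, each with three literals, not necessarily distinct. Choose an integer $\ell\ge1$ such that $q=3^\ell$ satisfies $\ell q^2\le N$, and put $p=\lceil N/(\ell q)\rceil$. Then

$$3\le q\le p,\qquad N/\ell\le pq\le 2N/\ell.$$

Distribute the variables among blocks $X_{g,a}$ and the clauses among blocks $C_{g,b}$, where $g\in[p]$ and $a,b\in[q]$, with at most $\ell$ members per block. Read a residue modulo $q$ as $\ell$ ternary digits.

- A residue $\alpha_{g,a}$ assigns truth values to $X_{g,a}$, a nonzero digit meaning true.
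- A residue $\beta_{g,b}$ selects one of the three positions in each clause of $C_{g,b}$.

An occurrence of a literal is *violated* if it is selected and false. Thus $\varphi$ is satisfiable exactly when some $(\alpha,\beta)$ violates no occurrence.

An occurrence has *type* $(a,b)$ if its variable lies in some $X_{g,a}$ and its clause in some $C_{g',b}$. Divide the occurrences of each type into as few *batches* of size at most $\ell$ as possible. There are at most $3N/\ell+q^2\le4pq$ batches.

A *labeling* consists of two nondecreasing maps $\xi_g,\eta_g:[q]\to\{0,\dots,q-1\}$ for each $g\in[p]$. There are $\binom{2q-1}{q}^{2p}\le16^{pq}$ labelings. We build one list system for each.

The nodes outside $Z$ are the *anchors* $u_a$, the *tokens* $v_{g,i}$ and the *slots* $s_{g,b}$, for $g\in[p]$ and $a,b,i\in[q]$. We set $x=u_1$ and $y=u_2$.

The nodes in $Z$ are *clocks* $t_0,\dots,t_q$, *selectors* $e_{g,a}$, *movers* $m_{g,i}$, and one *checker* per batch. Arrange the clocks and checkers in a chain:

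$$t_0,\ \text{checkers of types }(\cdot,1),\ t_1,\ \text{checkers of types }(\cdot,2),\ t_2,\ \dots,\ t_q.$$

The lists are as follows.

1. The clock $t_0$ has no parents. Every other clock has its predecessor in the chain as its only parent.
2. The selector $e_{g,a}$ may have the parents $\{u_a,v_{g,i}\}$ for any $i\in[q]$.
3. The mover $m_{g,i}$ may have the parents $\{u_i,s_{g,b},t_{b-1}\}$ for any $b\in[q]$.
4. A checker of type $(a,b)$ has as parents
   - its predecessor in the chain and the anchor $u_a$;
   - one token $v_{g,i_g}$ for each block $X_{g,a}$ involved in its batch;
   - movers $\{m_{g,i}:i\in T_g\}$ with $|T_g|=b$, for each block $C_{g,b}$ involved in its batch.

   Such a set is listed exactly when the values $\alpha_{g,a}=\xi_g(i_g)$ and $\beta_{g,b}=\sum_{i\in T_g}\eta_g(i)\bmod q$ violate no occurrence in the batch.

Call an admissible DAG *split* if the $q$ anchors lie in $q$ different pieces.

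**Proposition 3** *The formula $\varphi$ is satisfiable if and only if the system of some labeling has a split DAG.*

*Proof:* Take a split DAG. Two selectors cannot choose the same token, since this would join their anchors. So for each $g$ there is a permutation $\sigma_g$ of $[q]$ such that $e_{g,a}$ chooses $v_{g,\sigma_g(a)}$. Likewise two movers cannot choose the same slot, so there is a permutation $\omega_g$ such that $m_{g,\omega_g(b)}$ chooses $s_{g,b}$. Define

$$\alpha_{g,a}=\xi_g(\sigma_g(a)),\qquad \beta_{g,b}=\sum_{b'\le b}\eta_g(\omega_g(b'))\bmod q. \tag{8}$$

Consider a checker of type $(a,b)$. Its token $v_{g,i_g}$ is in the piece of $u_a$, which forces $i_g=\sigma_g(a)$. The checker is an ancestor of $t_b,\dots,t_q$, and hence of $m_{g,\omega_g(b')}$ for every $b'>b$. Acyclicity gives $T_g\subseteq\omega_g([b])$, and $|T_g|=b$ gives equality. Every checker therefore tests the values in Eq. (8), and no occurrence is violated.

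Conversely, suppose $(\alpha,\beta)$ violates no occurrence, and put $\beta_{g,0}=0$. Obtain $\xi_g$ by sorting the values $\alpha_{g,a}$, and $\eta_g$ by sorting the residues $\beta_{g,b}-\beta_{g,b-1}$. Then Eq. (8) holds for suitable permutations $\sigma_g,\omega_g$. Let the selectors and movers choose according to them, and let each checker of type $(a,b)$ take $i_g=\sigma_g(a)$ and $T_g=\omega_g([b])$. All these parent sets are listed.

To get a topological order, put the nodes outside $Z$ first, then the selectors, then the chain, inserting each $m_{g,\omega_g(b)}$ just after $t_{b-1}$. Finally, give $u_a$ and $v_{g,\sigma_g(a)}$ the color $a$, and give $s_{g,b}$ the color $\omega_g(b)$. The parents outside $Z$ of any node have a single color, so the DAG is split. □

### 4.2 Separating all anchors with one statement

Proposition 3 asks for $q$ nodes to be pairwise separated, whereas $f$ concerns only two. Exact counts let us bridge the gap.

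For $\theta\in\{0,\dots,q-2\}$, add *filter* nodes $d_3,\dots,d_q$ to $Z$. The list of $d_a$ consists of $\emptyset$ and the sets

$$\{u_{a'},u_a,t_b\},\qquad 1\le a'<a,\quad 1\le b\le\theta.$$

Let $\Phi(\theta)$ be the value of $\#_{sep}$ for the enlarged system.

**Proposition 4** *The function $\Phi$ agrees with a polynomial of degree at most $q-2$. The value of this polynomial at $-1$ is $(-1)^q(q-2)!$ times the number of split DAGs of the original system.*

*Proof:* The filters are sinks and do not affect acyclicity. Fix an admissible DAG of the original system, and let $\pi$ be the partition of the anchors by its pieces. A choice for the filters determines a set $E$ of pairs $(a',a)$ with $a'<a$, at most one for each $a\ge3$. Each such $E$ arises from $\theta^{|E|}$ choices. Write $\pi\vee E$ for $\pi$ with blocks merged along these pairs. The fixed DAG contributes

$$\sum_E\theta^{|E|}\,\mathrm{sep}(\pi\vee E) \tag{9}$$

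to $\Phi(\theta)$. This has degree at most $q-2$.

For a coloring $\chi$ of $\pi$ with $\lambda$ colors, as in Section 3.2, consider

$$\prod_{a=3}^q\Big(1-\sum_{a'<a}\mathbf 1\{\chi(u_{a'})=\chi(u_a)\}\Big).$$

If $\chi$ is injective, the product is $1$. Otherwise let $u_a$ be the first anchor that repeats a color. Then $a\ge3$ and exactly one earlier anchor has that color, so the product is $0$. Summing over $\chi$, expanding the product and using Eq. (7), we get

$$\sum_E(-1)^{|E|}\,\mathrm{sep}(\pi\vee E)\,\lambda^{|\pi\vee E|-2}=\mathbf 1\{|\pi|=q\}\,(\lambda-2)\cdots(\lambda-q+1).$$

Both sides are polynomials that agree at all integers $\lambda\ge2$, so they agree at $\lambda=1$. Thus at $\theta=-1$ the sum (9) equals $(-1)^q(q-2)!$ if the DAG is split, and $0$ otherwise. □

We record the size of an enlarged system. Its number of nodes is

$$n_0\le 8pq+3q-1\le 9pq\le18N/\ell. \tag{10}$$

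Every listed set has at most $2+\ell+\ell q\le q^2$ members. At most $2+2\ell q\le2q^2$ different nodes occur in any one list, so

$$\#_{all}\le2^{2q^2n_0}. \tag{11}$$

### 4.3 Replacing lists by data

A list system is itself a structure modular prior. The next result shows that the data alone can impose the lists.

**Proposition 5** *Consider a list system on $n_0$ nodes with $\#_{all}\ge1$, whose listed sets have size at most $\kappa$, where $\kappa\ge1$. Let $k\ge2\kappa+2$ and $n=2n_0+k+2$. In $n^{O(k)}$ time one can construct a binary data set $D$ on $n$ variables, including each node $j$ and a copy $j'$ of it, and a set $Z'$, such that in the standard setting the statement $(x,y,Z')$ satisfies*

$$\big|P(f|D)-\#_{sep}/\#_{all}\big|\le2^{-n^2}.$$

*If a node $j\notin\{x,y\}$ has the list $\{\emptyset\}$ and occurs in no listed set, then $j$ and $j'$ may each be placed in or out of $Z'$ at will.*

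We prove Proposition 5 in the Appendix. Figure 1 assembles the reduction.

> **Algorithm** Deciding $\varphi$, given $\ell$ and $k\ge2q^2+2$
>
> 1. For each labeling and each $\theta\in\{0,\dots,q-2\}$:
>
>    (a) Build the enlarged list system and compute $\#_{all}$ by Fact 1. If it is zero, set $\Phi(\theta)=0$.
>
>    (b) Otherwise build $D$ by Proposition 5, and compute $P(f|D)$ within additive error $2^{-kn}$. Multiply by $\#_{all}$ and round to obtain $\Phi(\theta)$.
>
> 2. For each labeling, find $\Phi(-1)$ by interpolation. Accept if one of these values is nonzero.

Figure 1: Deciding satisfiability from posteriors of single independence statements.

We can now state our main result.

**Theorem 2** *Assume ETH. There are constants $\delta>0$ and $k_0$ such that the following hold in the standard setting, even if an additive error of $2^{-kn}$ is allowed.*

*(a) For each fixed $k\ge k_0$, $P(f|D)$ cannot be computed in $k^{\delta n}|D|^{O(1)}$ time.*

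*(b) If $k$ is part of the input, $P(f|D)$ cannot be computed in $n^{\delta n}|D|^{O(1)}$ time.*

*Proof:* By Eq. (11), $\#_{all}\le2^{kn/2}$. The error before rounding in Step 1(b) is at most $2^{kn/2}(2^{-kn}+2^{-n^2})<1/2$. So $\Phi(\theta)$ is found exactly, and the algorithm is correct by Propositions 3 and 4.

For (a) use the given $k$, and for (b) use $k=\lfloor\sqrt N\rfloor$. Let $\ell$ be the largest integer with $2\cdot9^\ell+2\le k$. Once $k\ge20$ we have $\ell\ge1$ and $k\le2^{8\ell}$. In both cases, for large $N$, the condition $\ell q^2\le N$ holds and Eq. (10) gives $n\le40N/\ell$.

There are at most $2^{8N/\ell}$ labelings, and $3^{n_0}\le2^{29N/\ell}$. If a posterior can be computed in $t\cdot|D|^{O(1)}$ time, the whole algorithm therefore takes

$$2^{37N/\ell}\cdot N^{O(k)}\cdot t$$

time, where $N^{O(k)}=2^{o(N)}$. Put $\delta=c_0/1000$. Choose $k_0\ge20$ so that $k\ge k_0$ implies $37/\ell\le c_0/4$.

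In case (a), $t=k^{\delta n}\le2^{320\delta N}$. In case (b), for large $N$ we have $k\ge k_0$ and $n\le k^2$, so $t=n^{\delta n}\le2^{640\delta N}$. Either way the total time is at most $2^{0.89c_0N+o(N)}$, contradicting Fact 3. □

## 5 Consequences

### 5.1 The size of the conditioning set

Theorem 1 is fast when $Z$ is very small or very large. Its dependence on $|Z|$ between these extremes is optimal, up to a constant in the exponent.

**Corollary 1** *Restrict attention to statements with $|Z|=z(n)$, where $z(n)$ is computable in time polynomial in $n$ and both $z(n)$ and $n-z(n)$ are nondecreasing. Let $w=\min(z(n),n-z(n))$.*

*(a) If $w=O(n/\log n)$, then $2^{O(n)}$ operations suffice.*

*(b) If $(w\log n)/n\to\infty$, then $w^{O(w)}$ operations suffice. Under ETH, $w^{\delta w}|D|^{O(1)}$ time does not suffice in the standard setting with $k$ part of the input. In particular, $2^{O(n)}|D|^{O(1)}$ time does not.*

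*Proof:* In case (b) we have $n=o(w\log w)$. Both upper bounds then follow from Theorem 1, and the last sentence follows from the one before it.

For the lower bound, take $k$ and $\ell$ as in the proof of Theorem 2(b). Since $w$ is unbounded and grows in steps of at most one, for large $N$ there is a least $n$ with $w=\lfloor40N/\ell\rfloor$. As in that proof, $w^{\delta w}\le2^{640\delta N}$. Also $n=o(N)$.

Increase $k$ by one if necessary so that $n-k$ is even. For large $N$, each instance in Figure 1 has at most $w$ variables. So at most $z(n)$ of them are in $Z'$ and at most $n-z(n)$ are outside. Add isolated nodes to the list system until the instance has $n$ variables. This changes neither count, and the last part of Proposition 5 lets us make $|Z'|=z(n)$. The data still have size $2^{o(N)}$, so the same contradiction follows. □

### 5.2 The cost of accuracy

The sampler of Talvitie *et al.* (2019) takes $O^*(3^n)$ preprocessing time and $O^*(2^n)$ time per sample. It therefore estimates $P(f|D)$ within $\varepsilon$, with probability at least $2/3$, in $O^*(3^n+2^n\varepsilon^{-2})$ time. Some power of $1/\varepsilon$ is unavoidable in any such bound.

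**Corollary 2** *Assume ETH for randomized algorithms. For every $c\ge1$ there are $k$ and $\gamma>0$ such that, in the standard setting, no algorithm estimates $P(f|D)$ within a given $\varepsilon$, with probability at least $2/3$, in $c^n\varepsilon^{-\gamma}|D|^{O(1)}$ time.*

*Proof:* Theorem 2 extends to randomized algorithms: in Step 1(b), take the median of $O(N)$ independent runs. Choose $k\ge k_0$ with $k^\delta\ge2c$, and put $\gamma=1/k$. For $\varepsilon=2^{-kn}$ we get $c^n\varepsilon^{-\gamma}=(2c)^n\le k^{\delta n}$. □

## 6 Conclusion

The method of Tian and He extends to a d-separation statement in single-exponential time as long as the conditioning set or its complement has $O(n/\log n)$ members. Under ETH no method goes further. The posterior of one statement has complexity $n^{\Theta(n)}$, and no single base works for all indegree bounds.

Two questions remain. Our lower bound $n^{\delta n}$ and upper bound $n^{n/2}2^{O(n)}$ differ in the constant of the exponent. For fixed $k$ we have shown only that the base is at least $k^\delta$, and we have not determined whether one fixed indegree already forces superexponential time.

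## Appendix: Proof of Proposition 5

We define a collection of $(k+1)$-sets, identify the DAGs that use the most of them, and construct data that concentrate the posterior on those DAGs.

**Families.** The variables are the nodes $j\in U$, their copies $j'\in U'$, and $R=\{r_1,\dots,r_{k+2}\}$. Put $R_i=\{r_1,\dots,r_i\}$ and $Z'=Z\cup U'\cup R$. The *families* are the following sets of size $k+1$:

- the *base* families $R-\{r_1\}$ and $R-\{r_2\}$;
- a *heavy* family $\{j,j'\}\cup R_{k-1}$ for each $j\in U$;
- a *light* family $\{j\}\cup S\cup S'\cup R_{k-2|S|}$ for each $j\in U$ and each set $S$ in its list, where $S'$ consists of the copies of the nodes of $S$.

These sets are distinct, since in a light family $j$ is the only node of $U$ whose copy is absent. Every heavy or light family contains $r_1,r_2$ and avoids $r_{k+1},r_{k+2}$.

A variable $i$ *uses* a family $F$ if $Pa_i\cup\{i\}=F$. In a topological order, only the last member of a family can use it, so the first $k$ variables use none. Call a DAG of indegree at most $k$ *perfect* if $n-k$ variables use families and all $n_0$ heavy families are used.

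**Perfect DAGs.** Take a topological order of a perfect DAG. Every variable after the first $k$ uses a family. In particular, the first $k+1$ variables form one. The variables $r_{k+1},r_{k+2}$ occur in families only together, so the earlier of them uses none and is among the first $k$. Hence the first $k+1$ variables form a base family. Every other family contains the one missing member of $R$, which must therefore come next. Thus $R$ comes first, and both base families are used.

For $j\in U$, the earlier of $j,j'$ uses a family that does not contain the other. Every family containing $j'$ contains $j$. So $j$ is the earlier one, and it uses the light family of some set $S_j$ in its own list. The heavy family of $j$ is used by its last member, $j'$. The parent sets $S_j$ define a subgraph, hence an admissible DAG.

Conversely, any admissible DAG gives a perfect DAG in this way, when combined with any DAG on $R$ of indegree at most $k$ that uses both base families. Such a DAG on $R$ exists: give $r_1$ and $r_2$ the parents $r_3,\dots,r_{k+2}$. Perfect DAGs thus correspond bijectively to these pairs.

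This correspondence preserves $f$. After the edges directed out of nodes of $Z'$ are deleted, the nodes of $R$ are isolated, and each $j'$ is isolated or adjacent only to $j$. So the pieces, restricted to $U$, are those of the admissible DAG. Every variable is in $Z'$ or is a parent of a member of $Z'$, so Fact 2 applies with $W=V$.

If $j$ is as in the last part of the proposition, the only other neighbors of $j$ and $j'$ are their parents in $R$. Moving $j$ or $j'$ in or out of $Z'$ then changes neither the other members of $W$ nor the pieces of $x$ and $y$.

**The data.** We start from the polynomial construction of limited independence [Joffe, 1974]. Assign distinct elements of a field of size $2^{\lceil\log_2n\rceil}$ to the variables. For each polynomial of degree at most $2k+1$, form a record by taking the first bit of its value at each of these elements. In the resulting table, any $2k+2$ variables are uniformly distributed.

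For a family $F$, let $\Omega_F$ consist of the records with even parity on $F$. Its size is $2^{k+1}c$ for an integer $c=n^{O(k)}$ that does not depend on $F$. If $|S|\le k+1$ and $S\ne F$, then $F\not\subseteq S$ and $|S\cup F|\le2k+2$, so $S$ is still uniform in $\Omega_F$. On $F$ itself, each even pattern occurs $2c$ times and no odd pattern occurs.

Let $D$ contain $d$ copies of $\Omega_F$ for each base or light family, and $2d$ copies for each heavy family. This makes $dK$ tables, where $4\le K\le2n^{k+1}$, and $M=2^{k+1}cdK$ records. Put $\Delta=cd$. Every set of at most $k$ variables is uniform in $D$. On a set of $k+1$ variables the pattern counts are

- $K\Delta$ if the set is not a family;
- $K\Delta\pm\Delta$ if it is a base or light family;
- $K\Delta\pm2\Delta$ if it is a heavy family.

Each sign occurs for $2^k$ patterns.

**The scores.** Let $b_i$ be the score of a variable with $i\le k$ parents when all counts are uniform. Put $a=2^{-k-1}+K\Delta$ and

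$$g(t)=\left(\frac{\Gamma(a+t)\Gamma(a-t)}{\Gamma(a)^2}\right)^{2^k}.$$

By Eq. (1), a variable with $i$ parents has score $b_i$. This is multiplied by a *bonus* $g(\Delta)$ if it uses a base or light family, and by $g(2\Delta)$ if it uses a heavy family.

Write $\Lambda=g(\Delta)$. Since $1/(2K)\le\Delta/a\le1$,

$$\Lambda\ge\prod_{t=0}^{\Delta-1}\frac{a+t}{a-\Delta+t}\ge\Big(1+\frac{\Delta}{a}\Big)^{\Delta}\ge2^{d/(2K)}. \tag{12}$$

The function $\log g$ is convex and vanishes at $0$, so $g(2\Delta)/\Lambda\ge\Lambda$. A DAG that uses $u$ families, $h$ of them heavy, has total bonus $\Lambda^u(g(2\Delta)/\Lambda)^h$. Here $u\le n-k$ and $h\le n_0$, with both equalities exactly for perfect DAGs. So the total bonus of an imperfect DAG is smaller than that of a perfect one by a factor of at least $\Lambda$.

To bound $b_i$, put $\mu=2^{-i-1}$ and $\nu=\mu M$. Each of the $2^i$ parent patterns contributes the factor

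$$\frac{\Gamma(2\mu)}{\Gamma(2\mu+2\nu)}\cdot\frac{\Gamma(\mu+\nu)^2}{\Gamma(\mu)^2}=4^{-\nu}\prod_{t=0}^{\nu-1}\frac{\mu+t}{\mu+t+1/2}.$$

The last product is at most $1$. Replacing $1/2$ by $1$ makes it telescope, so it is at least $\mu/(\mu+\nu)=1/(M+1)$. Therefore

$$(M+1)^{-2^k}\le2^Mb_i\le1. \tag{13}$$

**The posterior.** There are at most $2^{n^2}$ DAGs, and at least one is perfect. By Eqs. (12) and (13), the imperfect DAGs have total posterior probability at most

$$2^{n^2}(M+1)^{n2^k}2^{-d/(2K)}.$$

Since $K$ and $M/d$ are $n^{O(k)}$, this is at most $2^{-n^2}$ for some $d=n^{O(k)}$, which can be found by doubling. The construction then takes $n^{O(k)}$ time.

In every perfect DAG, each $j\in U$ has score $b_k\,g(\Delta)$ and each $j'$ has score $b_k\,g(2\Delta)$. The weight of a perfect DAG thus depends only on its part on $R$. Conditioned on the DAG being perfect, the corresponding admissible DAG is therefore uniform, and $f=1$ has probability $\#_{sep}/\#_{all}$. Removing the conditioning changes this probability by at most $2^{-n^2}$. □
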